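\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\mathcal{R}}
\newcommand{\Det}{\mathcal{D}}
\newcommand{\pdet}{p_{\mathsf{det}}}
\newcommand{\Bp}{\M{B}^{\perp}}
\newcommand{\Xopt}{\M{X}_{\mathsf{opt}}}
\newcommand{\Xsk}{\widetilde{\M{X}}_{\mathsf{opt}}}
\newcommand{\RandSample}{\textnormal{\textsc{randsample}}}
\newcommand{\HybridSample}{\textnormal{\textsc{hybridsample}}}
\DeclareMathOperator{\tr}{tr}

\title{Leverage Score Sketching for Matrix Least Squares\\ Without Trace Inequalities}
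\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantee of Larsen and Kolda for solving $\min\|\M{A}\M{X}-\M{B}\|_F^2$, with $\M{A}\in\R^{N\times r}$, from rows sampled by approximate leverage scores. For scores of quality $\beta$, we show that $(r/\beta)\max\{20\ln(2r/\delta),\,4/(\delta\eps)\}$ samples give an $\eps$-accurate solution with probability at least $1-\delta$. The standard proof rests on the matrix Chernoff bound, and through it on Lieb's concavity theorem or the Golden--Thompson inequality. We instead expand one exponential series, replace each factor that occurs just once in a product by its mean, and bound the other factors by their norms. The same argument proves the guarantee for hybrid deterministic and random sampling.
\end{abstract}

\section{Introduction}

A tall least squares problem $\min_{\M{X}}\|\M{A}\M{X}-\M{B}\|_F^2$ can be solved approximately by keeping a small, reweighted random sample of its rows. Let $\Xopt$ solve the full problem and let $\Xsk$ solve the sampled one. We call $\Xsk$ \emph{$\eps$-accurate} if
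\[
  \|\M{A}\Xsk-\M{B}\|_F^2\le(1+\eps)\,\|\M{A}\Xopt-\M{B}\|_F^2 .
\]
Suppose $\M{A}$ has $r$ columns and each row is drawn with probability at least $\beta/r$ times its leverage score. Larsen and Kolda \cite[Theorem~3.12]{LK} prove $\eps$-accuracy with probability at least $1-\delta$ for the sample size
\[
  s=(r/\beta)\max\{C\ln(2r/\delta),\,4/(\delta\eps)\},\qquad C\approx20.9080 .
\]
They also treat a hybrid scheme that always keeps $d$ given rows, of total probability $\pdet$. The sample size is then \cite[Theorem~4.8]{LK}
\[
  s=d+(1-\pdet)(r/\beta)\max\{2C\ln(2r/\delta),\,4/(\delta\eps)\}.
\]

This note proves both theorems, with $20$ in place of $C$. The one difficult step in the known proofs is a lower bound on the smallest eigenvalue of a sampled Gram matrix, for which they invoke a matrix concentration theorem. Our contribution is to remove that dependence. In an orthonormal basis each sample has mean equal to the identity, and the identity commutes with everything. After a suitable shift, this makes the triangle inequality sufficient (Lemma~\ref{lem:exp}). The two easy steps, a reduction due to Drineas et al.\ \cite{DMMS} and a variance computation due to Drineas, Kannan, and Mahoney \cite{DKM}, are standard and are proved here in a few lines each. Beyond basic linear algebra, we assume only Markov's inequality.

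\subsection{Setting and Notation}

Throughout, $\M{A}\in\R^{N\times r}$ has rank $r$, $\M{B}\in\R^{N\times n}$, and $\eps,\delta\in(0,1)$. The columns of $\M{U}\in\R^{N\times r}$ form an orthonormal basis for the range of $\M{A}$. Put
\[
  \Bp=\M{B}-\M{A}\Xopt\quad\text{and}\quad\res=\|\Bp\|_F,
  \qquad\text{so that}\quad\M{U}\T\Bp=\M{0}.
\]
We write $\M{u}_i\T$ and $\M{b}_i\T$ for the $i$th rows of $\M{U}$ and $\Bp$. The spectral norm is $\|\cdot\|_2$, and $\preceq$ is the semidefinite order.

\subsection{Outline}

Section~\ref{sec:generic} reduces $\eps$-accuracy to two conditions on the sketch. Section~\ref{sec:random} verifies them for random sampling; the new argument is in Section~\ref{sec:sc1}. Section~\ref{sec:hybrid} applies the same lemmas to hybrid sampling.

\section{Analysis for a Fixed Sketching Matrix}\label{sec:generic}

Given $\M{S}\in\R^{s\times N}$, let $\Xsk$ minimize $\|\M{S}\M{A}\M{X}-\M{S}\M{B}\|_F^2$, and define
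\[
  \M{G}=\M{U}\T\M{S}\T\M{S}\M{U}
  \quad\text{and}\quad
  \M{F}=\M{U}\T\M{S}\T\M{S}\Bp .
\]
We use the structural conditions of \cite{DMMS,LK}, with the threshold $1/\sqrt2$ changed to $5/8$:
\begin{align}
  \lambda_{\min}(\M{G})&\ge 5/8, \tag{SC1}\label{sc1}\\
  \|\M{F}\|_F^2&\le(5/8)^2\,\eps\res^2. \tag{SC2}\label{sc2}
\end{align}

\begin{lemma}[Reduction \cite{DMMS}]\label{lem:reduce}
If \eqref{sc1} and \eqref{sc2} hold, then $\Xsk$ is $\eps$-accurate.
\end{lemma}

\begin{proof}
Write $\M{A}(\Xsk-\Xopt)=\M{U}\M{Y}$, so that $\M{A}\Xsk-\M{B}=\M{U}\M{Y}-\Bp$. The normal equations of the sketched problem read $\M{G}\M{Y}=\M{F}$, so the two conditions give $\|\M{Y}\|_F^2\le\eps\res^2$. Since $\M{U}\T\Bp=\M{0}$, the squared residual is $\res^2+\|\M{Y}\|_F^2\le(1+\eps)\res^2$.
\end{proof}

\section{Sampling by Approximate Leverage Scores}\label{sec:random}

\subsection{Sampling Matrix and Leverage Scores}

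\begin{definition}[Random Sampling]
Let $\M{p}$ be a probability distribution on $[N]=\{1,\dots,N\}$, and draw $\xi_1,\dots,\xi_s$ independently from $\M{p}$. We write $\M{S}\sim\RandSample(s,\M{p})$ if row $j$ of $\M{S}\in\R^{s\times N}$ has the entry $1/\sqrt{s\,p_{\xi_j}}$ in position $\xi_j$ and zeros elsewhere.
\end{definition}

For such a sketch, $\M{G}$ and $\M{F}$ are averages of independent terms:
\begin{equation}\label{eq:avg}
  \M{G}=\frac1s\sum_{j=1}^s\frac{\M{u}_{\xi_j}\M{u}_{\xi_j}\T}{p_{\xi_j}},
  \qquad
  \M{F}=\frac1s\sum_{j=1}^s\frac{\M{u}_{\xi_j}\M{b}_{\xi_j}\T}{p_{\xi_j}} .
\end{equation}
The \emph{leverage score} of row $i$ is $\ell_i(\M{A})=\|\M{u}_i\|_2^2$. Both main theorems assume that, for some $\beta\in(0,1]$,
\begin{equation}\label{eq:beta}
  p_i\ge\beta\,\ell_i(\M{A})/r\quad\text{for all }i\in[N].
\end{equation}

\subsection{First Structural Condition}\label{sec:sc1}

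A scalar random variable with $|q|\le\tau$ and mean $\mu$ satisfies $\E e^q\le e^\tau-\tau+\mu$: keep the first two terms of the series and bound the rest. The next lemma says that these bounds multiply for independent matrices, whether or not they commute, provided the means are scalar.

\begin{lemma}[Expected Exponential]\label{lem:exp}
Let $\M{Q}_1,\dots,\M{Q}_s$ be independent random matrices in $\R^{r\times r}$ with $\|\M{Q}_j\|_2\le\tau\le1$ and $\E\M{Q}_j=\mu\M{I}$. Then
\[
  \bigl\|\E\exp(\M{Q}_1+\dots+\M{Q}_s)\bigr\|_2\le(e^\tau-\tau+\mu)^s .
\]
\end{lemma}

\begin{proof}
Let $k=(k_1,\dots,k_s)$ be a vector of nonnegative integers with sum $|k|$. There are $|k|!/(k_1!\cdots k_s!)$ ordered products in which each $\M{Q}_j$ occurs exactly $k_j$ times. Let $\M{M}(k)$ be the average of their expectations, with $\M{M}(0)=\M{I}$. Then $\|\M{M}(k)\|_2\le\tau^{|k|}$, and expanding the exponential gives the absolutely convergent series
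\[
  \E\exp(\M{Q}_1+\dots+\M{Q}_s)=\sum_k\frac{\M{M}(k)}{k_1!\cdots k_s!}.
\]

Suppose $k_j=1$, and let $k'$ be $k$ with its $j$th entry set to $0$. The lone factor $\M{Q}_j$ is independent of the other factors, so under the expectation it can be replaced by $\mu\M{I}$. Deleting it leaves a product of type $k'$, and each such product arises equally often, namely $|k|$ times. Hence $\M{M}(k)=\mu\M{M}(k')$.

For $j=1,\dots,s$ in turn, use this identity to merge the terms having $k_j=1$ into those having $k_j=0$. The series becomes
\[
  \sum_k w_{k_1}\cdots w_{k_s}\M{M}(k),
  \qquad w_0=1+\mu,\quad w_1=0,\quad w_m=1/m!\ \ (m\ge2).
\]
The weights are nonnegative because $|\mu|\le\tau\le1$. By the triangle inequality, the norm of the sum is at most $\bigl(\sum_{m\ge0}w_m\tau^m\bigr)^s=(e^\tau-\tau+\mu)^s$.
\end{proof}

To obtain \eqref{sc1}, we map the spectrum of each sample into $[-\tau,\tau]$ and apply Markov's inequality. The offset $a$ below is needed only in Section~\ref{sec:hybrid}; for random sampling it is zero.

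\begin{lemma}[Smallest Eigenvalue]\label{lem:sc1}
Let $\M{Z}_1,\dots,\M{Z}_s$ be independent random symmetric $r\times r$ matrices with $\E\M{Z}_j=\M{I}$ and $a\M{I}\preceq\M{Z}_j\preceq(a+L)\M{I}$, where $a\ge0$ and $L>0$. Then
\[
  s\ge20L\ln(2r/\delta)
  \quad\Rightarrow\quad
  \Pr\Bigl\{\lambda_{\min}\Bigl(\frac1s\sum_j\M{Z}_j\Bigr)<\frac58\Bigr\}\le\frac{9}{25}\,\delta .
\]
\end{lemma}

\begin{proof}
Put $\tau=1/5$, $\theta=2\tau/L$, and $\M{Q}_j=\tau\M{I}-\theta(\M{Z}_j-a\M{I})$. Lemma~\ref{lem:exp} applies with $\mu=\tau-\theta(1-a)$. Together with $1-x\le e^{-x}$, it shows that the positive random variable $V=\tr\exp(\sum_j\M{Q}_j)$ satisfies
\[
  \E V\le r\bigl(e^\tau-\theta(1-a)\bigr)^s
  \le r\exp\bigl(s\tau-s\theta(1-a)e^{-\tau}\bigr).
\]
On the event in question, $\sum_j\M{Q}_j$ has an eigenvalue greater than $s\tau-s\theta(5/8-a)$, so $V$ exceeds the exponential of that number. By Markov's inequality, the event has probability at most
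\[
  r\exp\Bigl(-s\theta\bigl[(1-a)e^{-\tau}+a-\tfrac58\bigr]\Bigr).
\]
Since $a\ge0$ and $e^{-1/5}=0.818\ldots>13/16$, the bracket is at least $e^{-\tau}-5/8>3/16$. The probability is therefore at most
\[
  r\exp\Bigl(-\frac{3s}{40L}\Bigr)
  \le r\Bigl(\frac{\delta}{2r}\Bigr)^{3/2}
  \le\frac{\delta}{\sqrt8}<\frac{9}{25}\,\delta. \qedhere
\]
\end{proof}

\begin{remark}[Role of the Shift]
It matters that the $\M{Q}_j$ are not centered. Applying Lemma~\ref{lem:exp} to multiples of $\M{I}-\M{Z}_j$ gives an exponent of order $s/L^2$ for large $L$, and hence a sample size quadratic in $r$. The shift above gives $s/L$. For exact leverage scores it turns each sample into a Householder reflection, $\M{Q}_j/\tau=\M{I}-2\M{u}_{\xi_j}\M{u}_{\xi_j}\T/\|\M{u}_{\xi_j}\|_2^2$, so the norm of every product equals the product of the norms.
\end{remark}

\begin{remark}[Relation to Earlier Proofs]\label{rem:earlier}
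The conclusion of Lemma~\ref{lem:sc1} is a lower tail bound of matrix Chernoff type and is not new. Applying Markov's inequality to the trace of an exponential is the method of Ahlswede and Winter \cite{AW}. The proofs differ in how they bound the expected trace; see Table~\ref{tab:compare}. Larsen and Kolda cite Tropp's bound \cite{Tropp15}, and the recent survey \cite{Tropp26} also proceeds through Lieb's theorem. Mackey et al.\ \cite{MJCFT} avoid both that theorem and the Golden--Thompson inequality by using Stein's method. These approaches cover far more general random matrices than Lemma~\ref{lem:exp} does.

Averaging out a factor that occurs once is a familiar device of the moment method. It goes back to Wigner \cite{Wigner}, and it was applied to words in random permutations and group elements by Broder and Shamir \cite{BS} and by Alon and Roichman \cite{AR}. We are not aware of an earlier proof that combines it with the shift above to obtain a bound of Chernoff strength.
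\end{remark}

\begin{table}[ht]
\centering
\caption{Tools used to bound the expected trace of the exponential.}\label{tab:compare}
\smallskip
\begin{tabular}{lp{0.56\textwidth}}
\toprule
Source & Tools\\
\midrule
Ahlswede and Winter \cite{AW} & Golden--Thompson inequality\\
Tropp \cite{Tropp15} & Lieb's concavity theorem, operator monotonicity of the logarithm\\
Mackey et al.\ \cite{MJCFT} & Exchangeable pairs, a mean value trace inequality, a differential inequality\\
Lemma~\ref{lem:exp} & Triangle inequality, submultiplicativity of the norm\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Second Structural Condition}

The second condition needs only the variance of an average.

\begin{lemma}[Sampled Product \cite{DKM}]\label{lem:sc2}
Let $\M{S}\sim\RandSample(s,\M{p})$, and let $\kappa>0$ satisfy $\|\M{u}_i\|_2^2\le\kappa p_i$ whenever $p_i>0$. Then
\[
  s\ge\frac{4\kappa}{\delta\eps}
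  \quad\Rightarrow\quad
  \Pr\bigl\{\|\M{F}-\E\M{F}\|_F^2>(5/8)^2\eps\res^2\bigr\}\le\frac{16}{25}\,\delta .
\]
\end{lemma}

\begin{proof}
If $\res=0$, then $\M{F}=\M{0}$, so assume $\res>0$. The variances of the independent terms in \eqref{eq:avg} add, and each is at most the corresponding second moment. Thus
\[
  \E\|\M{F}-\E\M{F}\|_F^2
  \le\frac1s\sum_{i:\,p_i>0}\frac{\|\M{u}_i\|_2^2\,\|\M{b}_i\|_2^2}{p_i}
  \le\frac{\kappa\res^2}{s}\le\frac{\delta\eps\res^2}{4}.
\]
Markov's inequality bounds the probability by $(8/5)^2\delta/4=16\delta/25$.
\end{proof}

\subsection{Main Theorem for Random Sampling}

Since $20<C$, the following statement contains \cite[Theorem~3.12]{LK}.

\begin{theorem}[Random Sampling]\label{thm:random}
Let $\M{A}\in\R^{N\times r}$ have rank $r$, let $\M{B}\in\R^{N\times n}$, and let the distribution $\M{p}$ satisfy \eqref{eq:beta}. For $\eps,\delta\in(0,1)$, let $\M{S}\sim\RandSample(s,\M{p})$ with
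\[
  s\ge\frac r\beta\max\Bigl\{20\ln(2r/\delta),\ \frac{4}{\delta\eps}\Bigr\}.
\]
Then $\|\M{A}\Xsk-\M{B}\|_F^2\le(1+\eps)\|\M{A}\Xopt-\M{B}\|_F^2$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Put $\kappa=r/\beta$ and $\M{Z}_j=\M{u}_{\xi_j}\M{u}_{\xi_j}\T/p_{\xi_j}$. By \eqref{eq:beta}, $\|\M{u}_i\|_2^2\le\kappa p_i$ for all $i$; in particular, $\M{u}_i=\M{0}$ when $p_i=0$. Therefore
\[
  \M{0}\preceq\M{Z}_j\preceq\kappa\M{I},\qquad
  \E\M{Z}_j=\M{U}\T\M{U}=\M{I},\qquad
  \E\M{F}=\M{U}\T\Bp=\M{0}.
\]
By Lemma~\ref{lem:sc1} with $a=0$ and $L=\kappa$, \eqref{sc1} fails with probability at most $9\delta/25$. By Lemma~\ref{lem:sc2}, \eqref{sc2} fails with probability at most $16\delta/25$. These sum to $\delta$, and Lemma~\ref{lem:reduce} finishes the proof.
\end{proof}

\section{Hybrid Sampling}\label{sec:hybrid}

\subsection{Hybrid Sampling Matrix}

\begin{definition}[Hybrid Sampling \cite{LK22}]
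Let $\Det\subset[N]$ have $d$ elements, with $\pdet=\sum_{i\in\Det}p_i<1$. Set $\tilde p_i=p_i/(1-\pdet)$ for $i\notin\Det$ and $\tilde p_i=0$ for $i\in\Det$. We write $\M{S}\sim\HybridSample(d+\tilde s,\M{p},\Det)$ if $\M{S}$ consists of the rows of the $N\times N$ identity indexed by $\Det$, stacked on $\widetilde{\M{S}}\sim\RandSample(\tilde s,\tilde{\M{p}})$.
\end{definition}

The case $\pdet=1$ needs no sampling. There \eqref{eq:beta} forces $\M{u}_i=\M{0}$ outside $\Det$, so the rows in $\Det$ alone give $\M{G}=\M{I}$ and $\M{F}=\M{0}$.

\subsection{Main Theorem for Hybrid Sampling}

We separate the deterministic rows from the others, as Hayashi et al.\ \cite{HABP} do, and we share their contribution equally among the random samples, as Larsen and Kolda \cite{LK} do. Since $40<2C$, the result contains \cite[Theorem~4.8]{LK}.

\begin{theorem}[Hybrid Sampling]\label{thm:hybrid}
Let $\M{A}$, $\M{B}$, $\M{p}$, $\eps$, and $\delta$ be as in Theorem~\ref{thm:random}. Let $\M{S}\sim\HybridSample(d+\tilde s,\M{p},\Det)$ with
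\[
  \tilde s\ge(1-\pdet)\frac r\beta\max\Bigl\{40\ln(2r/\delta),\ \frac{4}{\delta\eps}\Bigr\}.
\]
Then $\|\M{A}\Xsk-\M{B}\|_F^2\le(1+\eps)\|\M{A}\Xopt-\M{B}\|_F^2$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Put $\kappa=(1-\pdet)r/\beta$, so that $\|\M{u}_i\|_2^2\le\kappa\tilde p_i$ for all $i\notin\Det$. Let $\xi_1,\dots,\xi_{\tilde s}$ be the sampled indices, and define
\[
  \M{W}_j=\frac{\M{u}_{\xi_j}\M{u}_{\xi_j}\T}{\tilde p_{\xi_j}},
  \qquad
  \M{Z}_j=\M{W}_j+\sum_{i\in\Det}\M{u}_i\M{u}_i\T=\M{I}+\M{W}_j-\E\M{W}_j .
\]
Then $\M{G}$ is the average of the $\M{Z}_j$, and $\E\M{Z}_j=\M{I}$. The first formula for $\M{Z}_j$ shows that its eigenvalues are nonnegative. The second shows that they lie in $[1-\kappa,1+\kappa]$, because $\M{W}_j$ and $\E\M{W}_j$ both lie between $\M{0}$ and $\kappa\M{I}$. So Lemma~\ref{lem:sc1} applies with $a=\max\{0,1-\kappa\}$ and $L=2\kappa$, and \eqref{sc1} fails with probability at most $9\delta/25$.

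Next let $\widetilde{\M{F}}=\M{U}\T\widetilde{\M{S}}\T\widetilde{\M{S}}\Bp$, which has mean $\sum_{i\notin\Det}\M{u}_i\M{b}_i\T$. Since $\sum_{i=1}^N\M{u}_i\M{b}_i\T=\M{0}$,
\[
  \M{F}=\widetilde{\M{F}}+\sum_{i\in\Det}\M{u}_i\M{b}_i\T=\widetilde{\M{F}}-\E\widetilde{\M{F}} .
\]
Lemma~\ref{lem:sc2}, applied to $\widetilde{\M{S}}$, shows that \eqref{sc2} fails with probability at most $16\delta/25$. Lemma~\ref{lem:reduce} again finishes the proof.
\end{proof}

\begin{remark}[Comparison to the Results of Larsen and Kolda \cite{LK}]
The small drop from $C$ to $20$ comes from the threshold $5/8$ and the uneven split of $\delta$. It does not reflect a sharper tail bound: at this threshold the matrix Chernoff bound has exponent $3/8+(5/8)\ln(5/8)\approx0.081$, against our $3/40=0.075$. In the hybrid case, the proof in \cite{LK} passes through a corollary that assumes $r(1-\pdet)\ge\beta$. The offset $a$ makes that assumption unnecessary.
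\end{remark}

\begin{thebibliography}{99}

\bibitem{AW}
R.~Ahlswede and A.~Winter, \emph{Strong converse for identification via quantum channels}, IEEE Transactions on Information Theory, 48 (2002), pp.~569--579.

\bibitem{AR}
N.~Alon and Y.~Roichman, \emph{Random Cayley graphs and expanders}, Random Structures \& Algorithms, 5 (1994), pp.~271--284.

\bibitem{BS}
A.~Broder and E.~Shamir, \emph{On the second eigenvalue of random regular graphs}, in 28th Annual Symposium on Foundations of Computer Science, 1987, pp.~286--294.

\bibitem{DKM}
P.~Drineas, R.~Kannan, and M.~W. Mahoney, \emph{Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication}, SIAM Journal on Computing, 36 (2006), pp.~132--157.

\bibitem{DMMS}
P.~Drineas, M.~W. Mahoney, S.~Muthukrishnan, and T.~Sarl\'os, \emph{Faster least squares approximation}, Numerische Mathematik, 117 (2011), pp.~219--249.

\bibitem{HABP}
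K.~Hayashi, S.~G. Aksoy, G.~Ballard, and H.~Park, \emph{Randomized algorithms for symmetric nonnegative matrix factorization}, SIAM Journal on Matrix Analysis and Applications, 46 (2025), pp.~584--625.

\bibitem{LK22}
B.~W. Larsen and T.~G. Kolda, \emph{Practical leverage-based sampling for low-rank tensor decomposition}, SIAM Journal on Matrix Analysis and Applications, 43 (2022), pp.~1488--1517.

\bibitem{LK}
B.~W. Larsen and T.~G. Kolda, \emph{Revisiting approximate leverage score sketching for matrix least squares}, arXiv:2201.10638 (revised version; first posted January 2022).

\bibitem{MJCFT}
L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell, and J.~A. Tropp, \emph{Matrix concentration inequalities via the method of exchangeable pairs}, The Annals of Probability, 42 (2014), pp.~906--945.

\bibitem{Tropp15}
J.~A. Tropp, \emph{An introduction to matrix concentration inequalities}, Foundations and Trends in Machine Learning, 8 (2015), pp.~1--230.

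\bibitem{Tropp26}
J.~A. Tropp, \emph{Applied random matrix theory}, 2026, arXiv:2604.27119.

\bibitem{Wigner}
E.~P. Wigner, \emph{Characteristic vectors of bordered matrices with infinite dimensions}, Annals of Mathematics, 62 (1955), pp.~548--564.

\end{thebibliography}

\end{document}
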